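# The Least Number of Transmissions in Decentralized Periodic Event-Triggered Control with Finite-Energy Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous decentralized periodic event-triggered control (ADPETC) [4] closes a loop over two links, from sensors to controller and from controller to actuators, and guarantees an $\mathcal L_2$-gain outside a dead zone. We study how few packets such a loop needs, over all triggering rules and all controllers. The plant is linear, exactly known, exponentially unstable, minimal after sampling, and controllable from the disturbance. A packet carries one scalar sample, or one value for an actuator to hold. In the worst case over finite-energy disturbances, the least number of packets up to time $T$ has order $T/\ln T$. This order is attained with a dead-zone $\mathcal L_2$-gain arbitrarily close to the gain of any stabilizing periodic linear controller. Let $H$ be the sum of the real parts of the unstable poles. Each link taken alone has the optimal constant $2H$. For the two links together the constant lies between $4H$ and $8H$, and both bounds are sharp. For almost every plant we obtain the exact constant, as the value of a scheduling problem that involves only these real parts. It exceeds $4H$ unless they all coincide, so the two links cannot in general be optimized separately.

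## 1 Introduction

A digital loop whose sensors, controller and actuators are at different places produces two streams of packets: measurements and control values. On a wireless network each packet costs energy and channel time, and event-triggered control aims to send as few as the required performance allows. Most results certify a particular triggering rule and assess its savings by simulation. They leave open how few packets any rule could use.

Our starting point is [4]. There, Fu and Mazo combine periodic event-triggering [6], the asynchronous mechanism of [9], and a zooming quantizer. Each sensor reports its own scalar output, each actuator holds the last value it received, and the $\mathcal L_2$-gain is measured outside a dead zone. We keep this architecture and this performance measure, and optimize over all triggering rules and controllers.

Let $\alpha_1\ge\dots\ge\alpha_m>0$ be the real parts of the unstable poles, and let $H$ be their sum. For a known plant that is minimal after sampling and controllable from the disturbance, we prove the following about the worst case over $w\in\mathcal L_2$.

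- The average packet rate can be made zero, at an arbitrarily small loss in dead-zone gain. The least number of packets up to time $T$ has order $T/\ln T$. The optimal constant is $2H$ for either link alone, and lies in $[4H,8H]$ for the total (Theorem 8).
- For almost every plant, and for any positive prices of the two kinds of packets, the optimal constant is given by an explicit scheduling problem (Theorem 11).
- For these plants, the constant of the total exceeds $4H$ unless all $\alpha_r$ are equal. It is $8H-4\alpha_1$ if the sequence $\alpha_1,\dots,\alpha_m,0$ is convex (Theorem 12).

The lower bounds only require bounded states and inputs, and they allow centralized triggers. The upper bounds use local thresholds, timetables and occasional broadcasts.

In [10] and [15], the quantity $H$ is shown to govern the number of bits needed for stabilization. Event-triggered counterparts appear in [7] and [14], and [12] also prices the non-free symbols of an encoder. In [3], Chen and Qiu relate $H$ to the sampling rates and accuracies of time-triggered input channels. In [8], inter-event times of a given loop are bounded in terms of the disturbance amplitude, and [5] computes average inter-sample times of a given loop. Compared with these works, we count packets on both links, allow samples of unlimited precision, and optimize over all rules. In [1], Antunes and Hespanha show, under technical assumptions, that event-triggering cannot improve on both the ordinary $\ell_2$-gain and the rate of optimal periodic control. With a dead zone, we find that it beats every time-triggered implementation by an unbounded factor. We know of no earlier statement of the $T/\ln T$ law or of the joint constant.

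Several tools are borrowed: the volume argument of [10], [15]; variance-based scheduling [17]; comparison with a periodic reference design, as in [16]; and the inequality of [11]. The cut condition (6) below is modelled on Arveson's distance formula [2], and the proof of Theorem 12 uses the idea of Pólya's criterion [13].

## 2 Preliminaries and problem definition

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. The letter $c$ stands for positive constants that may change from line to line. Consider the plant

$$\dot\xi_p=A_p\xi_p+B_p\hat v+Ew,\qquad y=C_p\xi_p, \tag{1}$$

with $\xi_p\in\mathbb R^n$, $y\in\mathbb R^{n_y}$ and $\hat v\in\mathbb R^{n_v}$. Fix a sampling interval $h>0$. Let $\hat v=v_k$ on $[kh,(k+1)h[$, with $v_{-1}=0$. Then $x_k:=\xi_p(kh)$ satisfies

$$x_{k+1}=Ax_k+Bv_k+\omega_k,\qquad y_k=C_px_k, \tag{2}$$

where $A=e^{A_ph}$, $B=\int_0^he^{A_ps}B_p\,ds$, and $\sum_k|\omega_k|^2\le c\|w\|_{\mathcal L_2}^2$.

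Let $\alpha_1\ge\dots\ge\alpha_m$ be the positive real parts of eigenvalues of $A_p$, with multiplicity. Put $\alpha_r:=0$ for $r>m$, and

$$H:=\sum_r\alpha_r,\qquad \beta_r:=\alpha_r-\alpha_{r+1}.$$

The following is assumed throughout.

**Assumption 1.** We have $m\ge1$, the pairs $(A,B)$ and $(A_p,E)$ are controllable, and $(A,C_p)$ is observable.

**Definition 2.** An *implementation* selects at each step $k$ a set $I_k$ of transmitting sensors and an input $v_k$. The set $I_k$ is a Borel function of $x_0$ and of $w$ on $[0,kh]$. The input $v_k$ is a Borel function of the sets $I_l$ and the samples $y_l^i$, for $i\in I_l$ and $l\le k$.

A *sample event* is a pair $(k,i)$ with $i\in I_k$. An *update event* is a pair $(k,i)$ with $v_k^i\ne v_{k-1}^i$. The numbers of such events with $kh<T$ are denoted by $N_s(T)$ and $N_a(T)$. A *pattern* is a set of events.

The implementation is *admissible* if $\chi:=(\xi_p,\hat v)$ is bounded for every $x_0$ and every $w\in\mathcal L_2$.

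The controller may round the samples it receives. Hence ADPETC, started from zero internal values, is an implementation in this sense.

Performance is compared with that of any reference controller

$$\xi_{k+1}=A_c\xi_k+B_cy_k,\qquad v_k=C_c\xi_k+D_cy_k,\qquad \xi_0=0, \tag{3}$$

that exponentially stabilizes (2). Signals of the loop (1), (3) carry a superscript $\circ$. Let $z=\bar C\chi+\bar Dw$, and suppose that $\|z^\circ\|_{\mathcal L_2}\le c|x_0|+\gamma^\circ\|w\|_{\mathcal L_2}$. Following [4], for a neighbourhood $\mathcal A$ of the origin define

$$z_{\mathcal A}(t):=z(t)\ \text{ if }\chi(t)\notin\mathcal A,\qquad z_{\mathcal A}(t):=0\ \text{ otherwise}. \tag{4}$$

**Definition 3.** An implementation is *$\varepsilon$-faithful* if, for every $x_0$ and $w\in\mathcal L_2$, we have $\sup_t|\chi(t)-\chi^\circ(t)|\le\varepsilon$ and $\chi(t)\to0$.

**Lemma 4.** For every $\mathcal A$ and $\gamma>\gamma^\circ$ there is $\varepsilon>0$ such that all $\varepsilon$-faithful implementations satisfy $\|z_{\mathcal A}\|_{\mathcal L_2}\le c|x_0|+\gamma\|w\|_{\mathcal L_2}$.

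**Problem 5.** Find the slowest growth of $N_s$ and $N_a$ that an admissible implementation can guarantee for all $x_0$ and $w\in\mathcal L_2$. Approach it with $\varepsilon$-faithful implementations.

## 3 Transmission count and $\mathcal L_2$-gain analysis

A fixed amount of energy, spread over $[0,T]$, has amplitude of order $T^{-1/2}$. Most of the time the loop can therefore afford to amplify disturbances by almost $\sqrt T$. We first define how sparse a loop with a prescribed amplification can be.

**Definition 6.** A *sparse law* of horizon $M$ and gain $\Gamma$ consists of a fixed pattern on the steps $0,\dots,M-1$ and a linear causal controller. The controller reads only the samples in the pattern, and changes inputs only at the updates in the pattern. It must ensure $|x_k|+|v_k|\le\Gamma\sigma$ on these steps whenever $x_0$, all $\omega_k$, and all errors added to the samples have norm at most $\sigma$.

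A pair $(\nu_s,\nu_a)$ is *schedulable* if there is $c$ with the following property. For all large $\Gamma$ and all $M$ there is such a law whose first $k$ steps, for each $k$, contain at most $\nu_shk/\ln\Gamma+c$ samples and at most $\nu_ahk/\ln\Gamma+c$ updates.

We next describe an event-triggered mechanism built on such laws. Fix $\delta>0$ and $\theta\in\,]0,1/2[$. Epoch $j\ge0$ consists of the steps $2^j-1\le k<2^{j+1}-1$. Its threshold, quantization step and gain are

$$\eta_j:=\frac{\delta}{j+1},\qquad q_j:=\eta_j2^{-(1-\theta)j/2},\qquad \Gamma_j:=2^{(1-2\theta)j/2}. \tag{5}$$

All transmitted values are rounded to multiples of $q_j$. Sensor $i$ always transmits if $|y_k^i|>\eta_j$. The controller switches between two kinds of phases, and announces each switch by a broadcast.

- A *dense phase* lasts $j^2+2$ steps, during which the controller runs (3). All sensors transmit, except possibly at the first step, where missing samples are replaced by zero. If $|\xi|\le\eta_j$ at the end, then $\xi$ and the held inputs are reset to zero and a sparse phase begins. Otherwise another dense phase begins.
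- A *sparse phase* runs, from its beginning, a sparse law of horizon $2^j$ and gain $\Gamma_j$, while $\xi=0$. As soon as some $|y_k^i|>\eta_j$, or the law asks for $|v_k|>\eta_j$, step $k$ becomes the first step of a dense phase.

Each epoch interrupts the current phase and starts with a dense one. The finitely many epochs for which no law is available are dense throughout.

**Lemma 7.** Let $(\nu_s,\nu_a)$ be schedulable and $\varepsilon>0$. For small $\delta$ the mechanism is $\varepsilon$-faithful. For every $x_0$ and $w\in\mathcal L_2$ it uses $o(T/\ln T)$ broadcasts, and

$$\limsup_{T\to\infty}\frac{N_s(T)\ln T}{2T}\le\frac{\nu_s}{1-2\theta},\qquad \limsup_{T\to\infty}\frac{N_a(T)\ln T}{2T}\le\frac{\nu_a}{1-2\theta}.$$

Our first theorem holds for every plant that satisfies Assumption 1.

**Theorem 8.** (a) For every admissible implementation there are disturbances $w\in\mathcal L_2\cap\mathcal L_\infty$ of arbitrarily small energy such that, with $x_0=0$,

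$$\liminf_{T\to\infty}\frac{N_s(T)\ln T}{2T}\ge H,\qquad \liminf_{T\to\infty}\frac{N_a(T)\ln T}{2T}\ge H.$$

(b) Let $\nu_s,\nu_a>0$ satisfy $H/\nu_s+H/\nu_a<1$, and let $\varepsilon>0$. There is an $\varepsilon$-faithful implementation such that, for every $x_0$ and $w\in\mathcal L_2$, the upper limits of these two ratios are at most $\nu_s$ and $\nu_a$.

Thus the infimal coefficient of $T/\ln T$ is $2H$ for each link alone. For $N_s+N_a$ it lies between $4H$ and $8H$.

The exact joint constant comes from a scheduling problem. A *schedule* on $[0,D]$ is a pair of finite multisets $\mathcal S,\mathcal U\subset\,]0,D[$ of sample times and update times. Let $\tau\in\,]0,D[$ belong to neither. Denote by $\tau_r^-$ the $r$-th last point of $\mathcal S$ before $\tau$, or $0$ if there is none. Denote by $\tau_r^+$ the $r$-th point of $\mathcal U$ after $\tau$, or $D$ if there is none. The schedule is *feasible* if

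$$\sum_{r=1}^m\beta_r(\tau_r^+-\tau_r^-)\le1\quad\text{for all such }\tau. \tag{6}$$

Given prices $p_s,p_a>0$, let $\Phi(D)$ be the least cost $p_s|\mathcal S|+p_a|\mathcal U|$ of a feasible schedule.

Restricting a feasible schedule to a subinterval preserves feasibility. Two feasible schedules can be joined by putting $m$ points of each kind at the junction. Hence $\Phi$ is superadditive and $\Phi+m(p_s+p_a)$ is subadditive. It follows that $\Theta(p_s,p_a):=\lim_{D\to\infty}\Phi(D)/D$ exists, and that for every $D$

$$\frac{\Phi(D)}D\le\Theta(p_s,p_a)\le\frac{\Phi(D)+m(p_s+p_a)}D. \tag{7}$$

For each ordering of the points, ties included, (6) is a system of linear inequalities. So (7) allows $\Theta$ to be computed to any accuracy.

The left side of (6) is the exponent by which a disturbance can grow. It first hides from $m-1$ samples, and then cannot be cancelled by $m-1$ updates. The next definition makes this precise.

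Suppose that $A_p$ has no eigenvalue on the imaginary axis. Let $x^u\in\mathbb R^m$ be the unstable component of the state, and let $(A_u,B_u,C_u)$ be the corresponding part of (2). Let $C_i$ be the rows of $C_u$, and let $\tilde B_i$ be the columns of $\tilde B:=(A_u-I)^{-1}B_u$. For a list $s$ of integers put $J(s):=h\sum_{r\le m}\beta_rs_r$.

**Definition 9.** Such a plant is *regular* if there is $\kappa$ for which the following hold for all $\ell\ge2$.

(R1) For integers $0\le s_1<\dots<s_{m+1}\le\ell$, the maps

$$x\mapsto(C_1A_u^{-s_r}x)_{r\le m},\qquad u\mapsto\Big(\sum_{r=1}^{m+1}A_u^{-s_r}\tilde B_1u_r,\ \sum_{r=1}^{m+1}u_r\Big)$$

on $\mathbb R^m$ and $\mathbb R^{m+1}$ have inverses of norm at most $\ell^\kappa e^{J(s)}$.

(R2) Take $m$ distinct pairs $(i_r,s_r)$ and $m$ distinct pairs $(i_r',d_r)$, where $s$ and $d$ are nondecreasing lists in $\{0,\dots,\ell\}$ and $s_1+d_1\ge\kappa$. Then there are $f,g\in\mathbb R^m$ with

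$$C_{i_r}A_u^{-s_r}f=0,\qquad g^{\mathrm T}A_u^{-d_r}\tilde B_{i'_r}=0\qquad(r<m),$$

$$|A_u^{-s_m}f|\le1,\qquad|g^{\mathrm T}A_u^{-d_m}|\le1,\qquad|g^{\mathrm T}f|\ge\ell^{-\kappa}e^{J(s)+J(d)}.$$

**Lemma 10.** For fixed $h$ and fixed dimensions, Lebesgue-almost every $(A_p,B_p,C_p)$ with $m\ge1$ is regular. So is every single-input single-output plant satisfying Assumption 1 whose poles in the closed right half-plane are real, positive and simple.

**Theorem 11.** Let the plant be regular, let $p_s,p_a>0$, and put $N:=p_sN_s+p_aN_a$.

(a) For every admissible implementation there are disturbances $w\in\mathcal L_2\cap\mathcal L_\infty$ of arbitrarily small energy such that, with $x_0=0$,

$$\liminf_{T\to\infty}\frac{N(T)\ln T}{T}\ge2\Theta(p_s,p_a).$$

(b) For every $\varepsilon>0$ there is an $\varepsilon$-faithful implementation such that, for every $x_0$ and $w\in\mathcal L_2$,

$$\limsup_{T\to\infty}\frac{N(T)\ln T}{T}\le2\Theta(p_s,p_a)+\varepsilon.$$

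By Lemma 4, any dead-zone gain $\gamma>\gamma^\circ$ thus has the same optimal constant as mere boundedness.

For equal prices we can often solve the scheduling problem. Let $\varphi$ be the largest convex function on $[0,\infty[$ with $\varphi(r)\le\alpha_{r+1}$ for $r=0,1,\dots$

**Theorem 12.** The constant $\Theta:=\Theta(1,1)$ satisfies

$$4\int_0^\infty\varphi\ \le\ \Theta\ \le\ \min_{1\le b\le m}2b\,(\alpha_1+2\alpha_{b+1}+2\alpha_{2b+1}+\cdots). \tag{8}$$

In particular:

(a) If $\beta_1\ge\dots\ge\beta_m$, then $\Theta=4H-2\alpha_1$.

(b) If $\alpha_r\ge(m+1-r)\alpha_1/m$ for all $r\le m$, then $\Theta=2m\alpha_1$.

(c) If $m=2$, then $\Theta=\min\{2\alpha_1+4\alpha_2,\ 4\alpha_1\}$.

(d) We have $\Theta\ge2H$, with equality if and only if $\alpha_1=\dots=\alpha_m$.

In case (a), single samples, each followed by an update, are optimal. In case (b), bursts of $m$ samples and $m$ updates are optimal.

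The single-input single-output plants with poles $1,\dots,m$ have $2\Theta=8Hm/(m+1)$. Taking $m=1$ and $m\to\infty$ shows that neither end of the range $[4H,8H]$ can be improved.

## 4 Practical considerations

The packets of our mechanism become rarer but longer. The bit rate nevertheless stays finite.

**Proposition 13.** In the setting of Lemma 7, the packets can be encoded so that, for every $x_0$ and $w\in\mathcal L_2$, the sensors send asymptotically at most $\nu_s/((1-2\theta)\ln2)$ bits per unit time. The same holds for the actuator link with $\nu_a$.

For $\nu_s$ near $H$ and small $\theta$, this approaches the rate $H/\ln2$ of the data-rate theorem [10], [15]. The next result shows that the mechanism can dispense with neither the events nor the growing precision.

**Proposition 14.** Suppose that an admissible implementation has one of the following properties.

(a) The sets $I_k$ are fixed in advance.

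(b) The controller uses only the sample events and one integer per sample event, and these integers stay bounded for each $w\in\mathcal L_2\cap\mathcal L_\infty$.

Then $\liminf_{T\to\infty}N_s(T)/T>0$ for $x_0=0$ and some $w\in\mathcal L_2\cap\mathcal L_\infty$.

The bound on the transmitted integers in [4, Section 4] places ADPETC in case (b).

## 5 Numerical example

The table lists coefficients of $T/\ln T$ for the total number of packets of regular plants. The entries are evaluated from Theorems 11 and 12, not simulated. The first row uses the approximate unstable poles of the batch reactor considered in [4].

| Unstable poles | Sum of single-link optima, $4H$ | Joint optimum, $2\Theta$ | Optimal burst size |
|---|---|---|---|
| $1.99,\ 0.064$ | $8.2$ | $8.5$ | 1 |
| $3,\ 1$ | $16$ | $20$ | 1 |
| $3,\ 2$ | $20$ | $24$ | 2 |
| $10,9,\dots,1$ | $220$ | $400$ | 1 or 10, among others |

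Regularity cannot be dropped from Theorem 11. Consider decoupled scalar plants with poles $\alpha_r$, each with its own sensor and actuator. For the $r$-th of them, the proof of Theorem 11(b) shows that every pair strictly above $(\alpha_r,\alpha_r)$ is schedulable. Running these laws side by side and applying Lemma 7 gives the optimal constant $4H$.

## 6 Conclusion and future work

Under Assumption 1 and finite-energy disturbances, a loop with scalar samples and holding actuators needs a number of packets of order $T/\ln T$. This number suffices for nearly nominal performance outside any dead zone. For almost every plant we have found the exact constant, which exhibits a conflict between the two links.

The results concern the leading order only. They assume an exact model, a common clock, and links without delay or loss. Removing these assumptions, and finding the joint constant for structured plants that are not regular, are left for future work.

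## Appendix. Proofs

We begin with two auxiliary lemmas and with the disturbance used in the lower bounds.

**Lemma 15.** Let $(F,G)$ be observable, and let $\nu>\sum_i\max\{0,\ln|\lambda_i(F)|\}$. There are $a,c>0$ such that, for all large $\Gamma$, there are matrices $K_k$, $k\ge0$, with the following properties.

1. Any $k$ consecutive matrices have in total at most $\nu k/\ln\Gamma+c$ nonzero columns.
2. With $\Psi_k:=I-K_kG$, we have $|\Psi_kF\Psi_{k-1}\cdots F\Psi_l|\le\Gamma e^{-a(k-l)}$ for $k\ge l$. The same bound holds with the last factor $\Psi_l$ replaced by $K_l$.

*Proof.* Choose $a$ so small that $\bar F:=e^aF$ has $\bar H:=\sum_i\max\{0,\ln|\lambda_i(\bar F)|\}<\nu$. Consider the Kalman filter of $(\bar F,G)$ for independent initial state, process noise and measurement noise, all of unit covariance. Let $P$ be its current error covariance. At each step, go through the rows $G_i$ of $G$, and use output $i$ if and only if $G_iPG_i^{\mathrm T}>\Gamma_0^2$, where $\Gamma_0\ge1$. Let $K_k$ be the resulting gain, with zero columns for the unused outputs.

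After each step, every noise-free output has error variance at most $\Gamma_0^2$. By observability, the state is a fixed linear combination of boundedly many recent outputs and noise terms. Hence $P\preceq c\Gamma_0^2I$ throughout. Also $P\succeq c^{-1}I$, since every predicted covariance dominates $I$.

The products in item 2, multiplied by $e^{a(k-l)}$, are up to sign the coefficients of the independent noise terms in the estimation error. So item 2 holds for $\Gamma_0=\Gamma/c$.

Each measurement divides $\det P$ by $1+G_iPG_i^{\mathrm T}>\Gamma_0^2$. Put $W_g:=\sum_{l<g}\bar F^l(\bar F^l)^{\mathrm T}$. Then $g\ge1$ consecutive prediction steps multiply $\det P$ by

$$\det W_g\,\det\big(P^{-1}+(\bar F^g)^{\mathrm T}W_g^{-1}\bar F^g\big)\le c\det W_{g+1}\le(g+2)^ce^{2\bar Hg}.$$

The last bound is Hadamard's inequality in Jordan coordinates. If $k$ consecutive steps contain $K$ measurements, concavity of the logarithm gives

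$$2K\ln\Gamma_0\le c\ln\Gamma+2\bar Hk+c(K+1)\ln\Big(2+\frac k{K+1}\Big).$$

Either $K\le k/\ln^2\Gamma$, or the last logarithm is $O(\ln\ln\Gamma)$. Item 1 follows in both cases. ∎

**Lemma 16.** Let $z$ range over $\mathbb R^a\times\mathbb C^b$. Consider Laurent polynomials $P$ in the coordinates of $z$ and the conjugates of its complex coordinates. Let $\|P\|_z$ be the largest modulus at $z$ of a monomial of $P$. For almost every $z$ and every integer $Q\ge2$ there is $\kappa$ such that

$$|P(z)|\ge\ell^{-\kappa}\|P\|_z$$

whenever $\ell\ge2$, the exponents of $P$ have modulus at most $\ell$, and its coefficients are integers whose moduli sum to at most $Q$.

*Proof.* We use the Turán–Nazarov inequality [11]. If $p(t)=\sum_{i\le Q}a_ie^{\lambda_it}$ with complex $a_i,\lambda_i$, and $Y$ is a subset of positive measure of an interval $X$, then

$$\sup_X|p|\le e^{|X|\max_i|\operatorname{Re}\lambda_i|}\,(c|X|/|Y|)^{Q-1}\sup_Y|p|,$$

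where $c$ is absolute and $|X|,|Y|$ are Lebesgue measures.

Suppose that the $\lambda_i$ are distinct, have modulus at most $2\ell$, and lie all in $\mathbb Z$ or all in $\mathrm i\mathbb Z$. Let $|X|=1/\ell$. The largest modulus of a term of $p$ varies by a bounded factor on $X$. Evaluate $p$ at $Q$ points of $X$ with spacing $1/(Q\ell)$. The resulting Vandermonde matrix has bounded nodes that are at least $1/(c\ell)$ apart. So $\sup_X|p|$ is at least $\ell^{-c}$ times the largest term. Consequently, for $\epsilon\le1$, the part of a unit interval where $|p|$ is below $\epsilon$ times its largest term has measure at most $\ell^c\epsilon^{1/Q}$.

Use log-moduli and arguments as coordinates for $z$, with the signs of the real coordinates fixed. In each of these $d=a+2b$ variables, $P$ has the form just considered. Group its terms by their exponent in the last variable, and use induction on $d$ and Fubini's theorem. This gives $|P(z)|\ge\epsilon^d\|P\|_z$ on any unit cube, outside a set of measure at most $\ell^c\epsilon^{1/Q}$.

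For given $Q$ and $\ell$ there are at most $\ell^c$ polynomials. Take $\epsilon$ to be a large negative power of $\ell$, and apply the Borel–Cantelli lemma. The finitely many remaining nonzero polynomials are absorbed into $\kappa$, because each vanishes only on a null set. ∎

**The test disturbance.** Fix $\sigma_*>0$ and $x_0=0$. Let the $\omega_k$ be independent, with densities

$$\rho_k(\omega)\propto e^{-|\omega|/\sigma_k},\qquad \sigma_k:=\frac{\sigma_*}{\sqrt{k+2}\,\ln(k+2)}.$$

Since $(A_p,E)$ is controllable, we can take $w$ on each sampling interval to be the minimum-energy input that produces $\omega_k$. Then $\mathbb E\|w\|_{\mathcal L_2}^2\le c\sigma_*^2$, and $w\in\mathcal L_2\cap\mathcal L_\infty$ almost surely. As $\sigma_*$ is arbitrary, it suffices to prove the lower bounds almost surely.

For a horizon $M$ put $\sigma:=\sigma_M$ and $R:=\ln M$, so that $\ln(R/\sigma)=\frac12\ln M+O(\ln\ln M)$. Let $\mathcal B_M$ be the event that $|x_k|,|v_k|\le R$ for all $k\le M$. A bounded trajectory lies in $\mathcal B_M$ for all large $M$. We use three facts.

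First, there are $e^{o(M)}$ patterns on $M$ steps with $O(M/\ln M)$ events. This follows from $\sum_{i\le K}\binom{n'}{i}\le(en'/K)^K$.

Second, for every deterministic input sequence and every radius $R$,

$$\Pr(|x_M|\le R)\le cR^me^{-HhM}. \tag{9}$$

Indeed, the component of $\omega_0$ in the strictly unstable subspace has a bounded density. It enters $x_M$ through a map whose determinant has modulus $e^{Hh(M-1)}$.

Third, by causality the closed-loop density of $(x_1,\dots,x_M)$ is

$$\prod_{k<M}\rho_k(x_{k+1}-Ax_k-Bv_k), \tag{10}$$

where $v_k$ is a function of $x_0,\dots,x_k$. Each $\ln\rho_k$ here is Lipschitz with constant $1/\sigma$.

**Proof of Lemma 4.** Let $\mathcal A$ contain the ball of radius $2\varrho$, and take $\varepsilon\le\varrho$. If $\chi(t)\notin\mathcal A$, then $|\chi^\circ(t)|\ge\varrho$. Hence, at all times,

$$|z_{\mathcal A}|\le|z^\circ|+(\varepsilon/\varrho)|\bar C||\chi^\circ|.$$

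Exponential stability gives $\|\chi^\circ\|_{\mathcal L_2}\le c(|x_0|+\|w\|_{\mathcal L_2})$. The claim follows for small $\varepsilon$. ∎

**Proof of Lemma 7.** In a dense phase of epoch $j$, equations (3) hold up to errors $O(\eta_j)$, caused by rounding, missing samples and the final reset. In a sparse phase they also hold up to $O(\eta_j)$, because $\xi=0$ while $y$ and $v$ are $O(\eta_j)$. The implied constants do not depend on $x_0$, $w$ or $\delta$. By exponential stability, $(x_k,\xi_k,v_k)$ differs from its reference value by at most $c\delta$, and the difference tends to zero. Both loops receive the same $w$, so this extends to $\chi$ between sampling times. Since $\chi^\circ(t)\to0$, the mechanism is $c\delta$-faithful.

Now fix $x_0$ and $w\in\mathcal L_2$, so that $(x_k,\xi_k)$ is bounded. Call step $k$ of epoch $j$ *loud* if $|\omega_k|>q_j$. The epoch has $O(q_j^{-2})=O(j^22^{(1-\theta)j})$ loud steps. A *cycle* is a dense phase together with the following sparse phase, if any.

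For large $j$, a cycle without loud steps lasts until the end of the epoch. Indeed, at the end of its dense phase,

$$|x|+|\xi|\le ce^{-j^2/c}+cq_j\le cq_j\le\eta_j,$$

so a sparse phase begins. Regard the rounding of the inputs as part of $\omega_k$. By Definition 6 and causality, the sparse law keeps $|x|+|v|\le c\Gamma_jq_j=c\eta_j2^{-\theta j/2}$. So the sparse phase is not terminated.

The epoch therefore has $O(j^22^{(1-\theta)j})$ cycles. Each uses $O(1)$ broadcasts, and $O(j^2)$ packets beyond the linear terms of Definition 6. The first $k$ steps of the epoch thus contain at most

$$\frac{\nu_shk}{\ln\Gamma_j}+O\big(j^42^{(1-\theta)j}\big)$$

samples, and likewise for updates. The error terms sum to $o(T/\ln T)$. All but $O(T/\ln^2T)$ steps before time $T$ lie in epochs with $\ln\Gamma_j=(\frac12-\theta+o(1))\ln T$. The stated bounds follow. ∎

**Proof of Theorem 8.** (a) Use the test disturbance. Fix $\theta\in\,]0,1[$ and put $K:=2(1-\theta)HhM/\ln M$.

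Fix a pattern of at most $K$ samples on the steps $k<M$. For each $k\ge1$, take coordinates of $x_k$ in an orthonormal basis whose first vectors span the sampled rows of $C_p$. This splits $(x_1,\dots,x_M)$ into $(z,z')$, where $z$ has dimension $K'\le K$ and determines the samples, and $z'$ includes $x_M$. When this pattern occurs, the inputs $v_0,\dots,v_{M-1}$ are a function $v(z)$.

Freeze the inputs at $v(z)$. Moving $z$ within $z+[0,\sigma]^{K'}$ then changes (10) by a factor of at most $e^{cK'}$. Average over this cube and apply (9). This shows that the integral of (10) over $\{z':|x_M|\le R\}$ is at most $(c/\sigma)^{K'}cR^me^{-HhM}$. Integrating over $z\in[-R,R]^{K'}$ and summing over the patterns gives

$$\Pr(\mathcal B_M,\ N_s(Mh)\le K)\le(cR/\sigma)^Ke^{-HhM+o(M)}=e^{-\theta HhM+o(M)}.$$

For the actuators, round the inputs in (10) to multiples of $q:=\sigma/\ln M$. This changes (10) by a factor of at most $e^{cMq/\sigma}=e^{o(M)}$. On the event $\mathcal B_M\cap\{N_a(Mh)\le K\}$, the rounded input sequence takes at most $e^{o(M)}(cR/q)^K$ values. Applying (9) to each value bounds the probability of this event by $e^{-\theta HhM+o(M)}$.

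Both bounds are summable in $M$. Apply the Borel–Cantelli lemma and let $\theta\to0$ along a sequence.

(b) The condition on $(\nu_s,\nu_a)$ is open. By Lemma 7 it therefore suffices to show that every pair satisfying it is schedulable. Choose $H'>H$ with $H'/\nu_s+H'/\nu_a<1$. Put $\Gamma_s:=\Gamma^{H'/\nu_s}$ and $\Gamma_a:=\Gamma^{H'/\nu_a}$.

Apply Lemma 15 to $(A,C_p)$, with $\nu=hH'$ and gain $\Gamma_s$. The observer with gains $K_k$ and zero initial prediction reads at most $\nu_shk/\ln\Gamma+c$ samples in $k$ steps. Under the hypotheses of Definition 6, its corrected estimate satisfies $|x_k-\hat x_k|\le c\Gamma_s\sigma$. Hence

$$\hat x_{k+1}=A\hat x_k+Bv_k+O(\Gamma_s\sigma),\qquad \hat x_0=O(\Gamma_s\sigma).$$

Next apply Lemma 15, with $\nu=hH'$ and gain $\Gamma_a$, to

$$F=\begin{bmatrix}A&B\\0&I\end{bmatrix}^{\mathrm T},\qquad G=\begin{bmatrix}0&I\end{bmatrix}.$$

This pair is observable because $(A,B)$ is controllable. With its matrices $K_k$ and $\Psi_k$, define $v_k$ by

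$$\begin{bmatrix}\hat x_k\\v_k\end{bmatrix}=\Psi_{M-k}^{\mathrm T}\begin{bmatrix}\hat x_k\\v_{k-1}\end{bmatrix}.$$

Input $i$ changes only if column $i$ of $K_{M-k}$ is nonzero. So $k$ steps contain at most $\nu_ahk/\ln\Gamma+c$ updates. The transition matrices of $(\hat x,v)$ are transposes of the products in Lemma 15. Therefore $|x_k|+|v_k|\le c\Gamma_a\Gamma_s\sigma$, which is at most $\Gamma\sigma$ for large $\Gamma$. ∎

**Proof of Lemma 10.** In both cases we may assume that the unstable eigenvalues of $A_p$ are simple and that none lies on the imaginary axis. Use a complex eigenbasis in which $A_u=\operatorname{diag}(\mu_j)$, with $|\mu_j|=e^{a_j}$ and $a_j:=h\alpha_j$. Put $\mu_{m+1}:=1$. The entries $C_{ij}$ and $\tilde B_{ji}$ in this basis are nonzero, almost everywhere in the first case and by Assumption 1 in the second.

Consider square matrices of the forms

$$[C_{i_rj}\mu_j^{-s_r}]_{r,j},\qquad[\tilde B_{ji_r}\mu_j^{-s_r}]_{r,j},\qquad[\mu_j^{-s_r}]_{r,j},$$

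with $0\le s_r\le\ell$. In the first two, the pairs $(i_r,s_r)$ are distinct and $j$ runs over a subset of $\{1,\dots,m\}$. In the third, the $s_r$ are distinct and $j=m+1$ is allowed. We claim that each determinant has modulus at least $\ell^{-c}$ times that of its largest term.

For almost every plant this follows from Lemma 16, since different permutations give different monomials. Lemma 16 applies for the following reason. Keep one mode from each conjugate pair. The local map from $(A_p,B_p,C_p)$ to the numbers $\mu_j,C_{ij},\tilde B_{ji}$ is then a submersion: simple eigenvalues can be moved freely, and for fixed $A_p$ the map is linear and onto in $(B_p,C_p)$. So null sets pull back to null sets.

In the single-input single-output case, each determinant is a fixed nonzero factor times a Schur polynomial in the positive numbers $\mu_j^{-1}$. That polynomial has nonnegative coefficients and contains every permutation of its leading monomial. This proves the claim, with a constant in place of $\ell^{-c}$.

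By the rearrangement inequality, the largest term is, up to a constant, the one that pairs increasing $s_r$ with decreasing $a_j$. For $[\mu_j^{-s_r}]$ with $r,j\le m$, or with $r,j\le m+1$, the determinant thus has modulus at least $\ell^{-c}\exp(-\sum_{r\le m}a_rs_r)$. Each cofactor has modulus at most $c\exp(-\sum_{r\le m}a_{r+1}s_r)$. Cramer's rule gives (R1).

For (R2), let $D_j$ be the minor of $[C_{i_rl}\mu_l^{-s_r}]_{r<m,\,l\le m}$ obtained by deleting column $j$. Put $f_j:=(-1)^jD_j\exp(\sum_{r\le m}a_rs_r)$. Define $D_j'$ and $g_j$ in the same way from $\tilde B$ and $(i_r',d_r)$. The required equalities hold by cofactor expansion. The claim gives

$$\ell^{-c}\le|f_j|\exp\Big(-h\sum_{r\ge j}\beta_rs_r\Big)\le c,$$

and likewise for $g_j$. Since $h\sum_{r\ge j}\beta_r=a_j$, the vectors $A_u^{-s_m}f$ and $g^{\mathrm T}A_u^{-d_m}$ are bounded by a constant. Moreover, $|f_1g_1|\ge\ell^{-c}e^{J(s)+J(d)}$.

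It remains to show that $|g^{\mathrm T}f|\ge\ell^{-c}|f_1g_1|$. The polynomials $D_jD_j'$ have no monomial in common, since the $j$-th one involves entries from exactly the columns $l\ne j$ of $C_u$. For almost every plant, Lemma 16 therefore gives

$$\Big|\sum_jD_jD_j'\Big|\ge\ell^{-c}\|D_1D_1'\|_z\ge\ell^{-c}|D_1D_1'|.$$

In the single-input single-output case, $|f_jg_j|\le ce^{-h\beta_1(s_1+d_1)}|f_1g_1|$ for $j>1$, with $\beta_1>0$. So the first term dominates once $\kappa$ is large.

Finally, return to real coordinates. Replace $f$ and $g$ by their real or imaginary parts, which loses at most a factor $4$ in $|g^{\mathrm T}f|$, and rescale them by constants. ∎

**Proof of Theorem 11.** Put $\zeta_k:=x_k^u+\tilde Bv_{k-1}$. Then (2) gives

$$\zeta_{k+1}=A_u\big(\zeta_k+\tilde B(v_k-v_{k-1})\big)+\omega_k^u. \tag{11}$$

(a) Use the test disturbance. Fix $D>0$ and $\theta\in\,]0,1[$, and put

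$$L:=(\tfrac12+\theta)\ln M,\qquad \ell:=\lceil(D+1)L/h\rceil.$$

Fix a pattern $\pi$ of samples and updates on the steps $k<M$. Split these steps into blocks of $\ell$ steps, ignoring the remainder. In each block add, where absent, virtual samples of sensor 1 at the first $m$ steps and virtual updates of actuator 1 at the last $m$ steps.

In a block starting at $k_0$, consider a step $k$ with $k_0+m\le k\le k_0+\ell-m$. Let the last $m$ samples before step $k$ occur at the steps $k-s_r$, with $1\le s_1\le\dots\le s_m$. Let the first $m$ updates from step $k$ onwards occur at the steps $k+d_r$, with $0\le d_1\le\dots\le d_m$. Virtual events are included, so all these steps lie in the block. Call the block *bad* if, for some such $k$,

$$s_1+d_1\ge\kappa\quad\text{and}\quad J(s)+J(d)>L.$$

*Bad blocks are unlikely.* Consider the auxiliary loop in which the given controller always receives the samples prescribed by $\pi$. It agrees with the true loop whenever the latter produces $\pi$. For a bad block, choose such a $k$, take $f,g$ from (R2), and define in the auxiliary loop

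$$Z:=g^{\mathrm T}\zeta_k+\sum_{l=0}^{d_m-1}g^{\mathrm T}A_u^{-l-1}\omega_{k+l}^u.$$

Suppose that the true loop produces $\pi$ and that $\mathcal B_M$ holds. All updates at the steps $k,\dots,k+d_m-1$ are among those with index $r<m$. By (11) and (R2), $Z=g^{\mathrm T}A_u^{-d_m}\zeta_{k+d_m}$, and so $|Z|\le cR$.

Now add $tu$ to $\omega_{k-s_m}$, where $t\in\mathbb R$ and $u:=A_u^{1-s_m}f$ lies in the unstable subspace. All samples at the steps $k-s_m+1,\dots,k-1$ are among those with index $r<m$. By (R2) and induction over the steps, no sample or input of the auxiliary loop before step $k$ changes. Hence $Z$ changes by exactly $t\,g^{\mathrm T}f$.

A density on the line whose logarithm is $(1/\sigma)$-Lipschitz is at most $1/(2\sigma)$. Also $|u|\le c$. Conditionally on all disturbance coordinates except that of $\omega_{k-s_m}$ along $u$, we obtain for large $M$

$$\Pr(|Z|\le cR)\le\frac{cR\,\ell^\kappa}{\sigma e^L}\le M^{-\theta/2}.$$

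The step $k-s_m$ lies in the block, and $Z$ does not depend on later blocks. So these bounds multiply over the bad blocks. If $\pi$ has at least $\theta M/\ell$ bad blocks, the probability that $\pi$ and $\mathcal B_M$ both occur is at most $e^{-M/c}$.

There are $e^{o(M)}$ patterns of cost at most $(2\Theta+1)hM/\ln M$. By the Borel–Cantelli lemma, almost surely and for all large $M$, the realized pattern either exceeds this cost or has fewer than $\theta M/\ell$ bad blocks.

*Other blocks are costly.* We claim that, for large $M$, a block that is not bad has cost at least $\Phi(D)$. Suppose not, so that it has boundedly many events. Its true events cut the interval $[k_0+m-1,\,k_0+\ell-m]$ into gaps. Shrink each gap shorter than $\kappa$ to a point, multiply time by $h/L$, and discard events that are not in the interior.

The result is a schedule on an interval of length $(\ell-O(1))h/L\ge D$. For any surviving gap, its right end $k$ has $s_1+d_1\ge\kappa$. The left side of (6) on that gap is therefore at most $(J(s)+J(d))/L\le1$. So the schedule is feasible. As $\Phi$ is nondecreasing, its cost is at least $\Phi(D)$, a contradiction.

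Combining the two steps gives, almost surely,

$$\liminf_{T\to\infty}\frac{N(T)\ln T}T\ge\frac{2(1-\theta)}{1+2\theta}\,\frac{\Phi(D)}{D+1}.$$

Let $D\to\infty$ and $\theta\to0$ along sequences.

(b) Take a feasible schedule $(\mathcal S,\mathcal U)$ on $[0,D]$. We show that every pair with $\nu_s>(|\mathcal S|+m)/D$ and $\nu_a>(|\mathcal U|+m)/D$ is schedulable. Lemma 7 and (7) then finish the proof.

*The pattern.* Extend the schedule periodically to $\mathbb R$, with $m$ points of each kind at every multiple of $D$. Order the points in time, with samples first in case of ties. For a large $L$, place them at distinct steps in this order, turning a gap of length $\Delta\ge0$ into $\lfloor L\Delta/h\rfloor+1$ steps. Use only sensor 1 and actuator 1.

Let $k_r$, $r\in\mathbb Z$, be the sample steps. For a given $r$, put $s_i:=k_r-k_{r-i}$, and let $k_r+d_i$ be the $i$-th update step after $k_r$. Condition (6), applied just before the time of the $r$-th sample, gives

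$$J(s)+J(d)\le L+c. \tag{12}$$

All $s_i$ and $d_i$ with $i\le m+1$ are $O(L)$.

*Estimation.* Assume the hypotheses of Definition 6. Regard $x_0$ as a disturbance $\omega_{-1}$, and set all states and samples at negative steps to zero. Let $p_k$ be the response of the unstable part to the disturbances alone. The controller subtracts from each sample the known effect of its own inputs. The response of the stable part to the disturbances is $O(\sigma)$, so it obtains $C_1p_{k_r}+O(\sigma)$.

Let $\hat p^{\,r}$ be the free motion of $A_u$ whose output matches these data at $k_r,\dots,k_{r-m+1}$. It exists by (R1). Since $A_u^{-1}$ is Schur stable, $p_l=A_u^{l-k}p_k+O(\sigma)$ for all $l\le k$. Hence (R1) gives

$$|p_k-\hat p^{\,r-1}_k|\le L^ce^{J(s)}\sigma\qquad(k_{r-1}\le k\le k_r).$$

The same bound holds for $|p_{k_r}-\hat p^{\,r}_{k_r}|$, which uses more recent samples. So the correction $e_r:=\hat p^{\,r}_{k_r}-\hat p^{\,r-1}_{k_r}$ satisfies $|e_r|\le L^ce^{J(s)}\sigma$.

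*Control.* By (R1) and (12), there are $u_1,\dots,u_{m+1}$, linear in $e_r$, with

$$e_r+\sum_iA_u^{-d_i}\tilde B_1u_i=0,\qquad\sum_iu_i=0,\qquad|u_i|\le L^ce^L\sigma.$$

Let $v^{(r)}$ be the input of actuator 1 that starts at zero and jumps by $u_i$ at step $k_r+d_i$. Apply the sum of all $v^{(r)}$. This is a linear causal law that respects the pattern.

Let $x^{(r)}$ be the undisturbed response of the unstable part to $v^{(r)}$, from the value $e_r$ at step $k_r$. By (11), both $x^{(r)}$ and $v^{(r)}$ vanish after step $k_r+d_{m+1}$. Solving backwards in time gives $|x^{(r)}_k|\le L^ce^L\sigma$.

For $k_r\le k<k_{r+1}$ we have

$$x_k^u=p_k-\hat p_k^{\,r}+\sum_{r'\le r}x_k^{(r')}.$$

At any step, the number of nonzero $x^{(r')}$ and $v^{(r')}$ is bounded independently of $L$. So $x^u$ and $v$ are bounded by $L^ce^L\sigma$, and then so is the stable part. The choice $L=(1-\theta)\ln\Gamma$, with $\theta>0$ small, gives gain $\Gamma$ and the required counts for large $\Gamma$. ∎

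**Proof of Theorem 12.** Put $b$ points of each kind at every multiple of a period $P$. Then $\tau_r^+-\tau_r^-\le(2\lceil r/b\rceil-1)P$. So (6) holds for $1/P=\alpha_1+2\alpha_{b+1}+2\alpha_{2b+1}+\cdots$. This proves the upper bound in (8).

For the lower bound, take a feasible schedule with $K$ points. Let $n_s(\tau)$ and $n_a(\tau)$ count its sample and update times before $\tau$. Since $\sum_{r>i}\beta_r=\alpha_{i+1}$, condition (6) reads

$$\int_0^\tau\alpha_{1+n_s(\tau)-n_s(\tau')}\,d\tau'+\int_\tau^D\alpha_{1+n_a(\tau')-n_a(\tau)}\,d\tau'\le1.$$

Put $X:=(n_s+n_a)/2$, which takes values in $[0,K/2]$. Integrate over $\tau$, exchange $\tau$ and $\tau'$ in the second term, and use $\alpha_{1+i}+\alpha_{1+j}\ge2\varphi((i+j)/2)$. This gives

$$D\ge\int_0^D\!\!\int_0^D\varphi(|X(\tau)-X(\tau')|)\,d\tau\,d\tau'.$$

The function $\varphi$ is convex and piecewise linear with integer breakpoints, and it vanishes on $[m,\infty[$. So $\varphi(x)=\sum_{b=1}^m\lambda_b\max\{b-x,0\}$ with $\lambda_b\ge0$.

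Let $F_b(y)$ be the measure of $\{\tau:X(\tau)\le y<X(\tau)+b\}$. The double integral equals $\sum_b\lambda_b\int F_b^2$. Each $F_b$ has integral $bD$ and is supported in $[0,K/2+m]$. By the Cauchy–Schwarz inequality,

$$D\ge\frac{D^2\sum_b\lambda_bb^2}{K/2+m}=\frac{2D^2\int\varphi}{K/2+m}.$$

Hence $K\ge4D\int\varphi-2m$, which proves (8).

In case (a), $\varphi$ interpolates all the points $(r,\alpha_{r+1})$, and the two bounds agree at $b=1$. In case (b), $\varphi$ is linear on $[0,m]$, and they agree at $b=m$. For $m=2$ one of these cases always applies, which gives (c).

For (d), let $r<r'$ be consecutive vertices of $\varphi$ in $[0,m]$. Then

$$2\int_r^{r'}\varphi=(r'-r)(\alpha_{r+1}+\alpha_{r'+1})\ge\alpha_{r+1}+\dots+\alpha_{r'}.$$

Equality requires $r'=m$ and $\alpha_{r+1}=\dots=\alpha_m$. Summing gives $4\int\varphi\ge2H$, strictly unless all $\alpha_r$ are equal. If they are all equal, (b) gives $\Theta=2H$. ∎

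**Proof of Proposition 13.** For fixed $x_0$ and $w\in\mathcal L_2$, all transmitted values are bounded. A packet in epoch $j$ therefore carries an integer of modulus $O(1/q_j)$. With a self-delimiting code and a node address, it needs $(1-\theta)j/2+O(\ln(j+2))$ bits. For large $T$, every packet sent before $T$ thus has at most $\frac12\log_2T$ bits. Multiply by the counts of Lemma 7. ∎

**Proof of Proposition 14.** (a) It suffices to show that the silent intervals have bounded length. Suppose not. Choose successive disjoint intervals of steps $[k_i+1,\,k_i+1+g_i]$ without samples, with $|A^{g_i}|\ge4^i$. Choose unit vectors $u_i$ with $|A^{g_i}u_i|\ge4^i$.

Set $\omega_{k_i}=\pm2^{-i}u_i$, and let all other $\omega_k$ be zero. The inputs up to the end of the $i$-th interval do not depend on the $i$-th sign. So the signs can be chosen one after another to give $|x_{k_i+1+g_i}|\ge2^i$. The corresponding $w$ lies in $\mathcal L_2$, which contradicts admissibility.

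(b) Use the test disturbance, and fix an integer $R\ge1$. Consider histories on $M$ steps with at most $aM$ sample events and with all integers bounded by $R$. For small $a=a(R)>0$, their number is at most

$$\big(en_y(2R+1)/a\big)^{aM}\le e^{HhM/2}.$$

Each history fixes the inputs. By (9) and the Borel–Cantelli lemma, almost surely only finitely many $M$ have both such a history and $|x_M|\le R$. This holds for all $R$ simultaneously. Almost surely, some $R$ bounds both the state and the integers, and then $N_s(Mh)>a(R)M$ for all large $M$. ∎
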